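\documentclass[reqno,11pt]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{Assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\fc}{\mathfrak c}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[Data assimilation with space-time white noise]{Continuous data assimilation for 2D Navier--Stokes equations driven by space-time white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the 2D Navier--Stokes equations with additive noise $G\dd W$, nudging is known to converge when the nudging parameter exceeds a threshold that grows linearly with the trace of the covariance. We ask whether this trace has to be finite, and show that it does not.

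We work on a smooth bounded domain with no-slip boundary conditions and Stokes operator $A$. We assume that $A^{-\kappa/2}G$ is a bounded operator for some $0\le\kappa\le1/100$, and we Wick order the nonlinearity. This covers space-time white noise of any intensity, for which the Wick correction is finite, and slightly rougher noise. We prove global well-posedness with moment bounds uniform in time. For an $L^2$-bounded interpolant, the nudged solution driven by the same noise converges to the true one, under conditions on the nudging parameter and the resolution that are polynomial in the operator norm of $A^{-\kappa/2}G$. The convergence is exponential almost surely, and faster than any power of time in mean square. For trace-class noise and the usual equations, the trace enters our condition only through the square of its logarithm.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
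Continuous data assimilation aims to recover a flow with unknown initial state from coarse measurements. In the algorithm of Azouani, Olson and Titi \cite{AOT}, a second copy of the model is relaxed towards the data at a rate $\mu$. The data are given by an interpolant $R_h$ of spatial resolution $h$. The relaxation damps the error at scales larger than $h$, and the viscosity $\nu$ damps it at smaller scales.

Random errors in the measurements were studied in \cite{BLSZ,BOT,BDHPZ}. Bessaih, Ferrario, Landoulsi and Zanella \cite{BFLZ} put the noise in the model instead; see \cite{K1,K2} for other fluids. In the additive case, the true velocity $u$ and its approximation $U$ solve
\begin{equation}\label{sys}
\begin{aligned}
{\rm d}u+[\nu Au+B(u,u)]\dd t&=f\dd t+G\dd W,\\
{\rm d}U+[\nu AU+B(U,U)]\dd t&=f\dd t+G\dd W-\mu\Pi R_h(U-u)\dd t
\end{aligned}
\end{equation}
on a bounded domain with no-slip boundary conditions. It is proved in \cite{BFLZ} that $U-u\to0$ if
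\begin{equation}\label{old}
\frac2{\nu^2}\Big(\|G\|_{L_{HS}}^2+\frac{\|f\|_{V^*}^2}{\nu}\Big)<\mu\le\frac{\nu}{c_0h^2}.
\end{equation}

The quantity $\|G\|_{L_{HS}}^2$ measures the total power supplied by the noise. It counts every forced mode equally, including those far below the viscous scale. If $n$ modes are forced with the same amplitude, \eqref{old} asks for a number of observations proportional to $n$. For space-time white noise it cannot be satisfied at all. This suggests the following question.

\smallskip
\emph{Can finitely many observations synchronize a flow into which the noise injects energy at an infinite rate?}
\smallskip

Part of the difficulty lies in the first equation of \eqref{sys}. With no-slip conditions, global solutions are available when the stochastic convolution is still an $L^4$ function, see \cite{BL}. This excludes white noise. On the torus, Da Prato and Debussche \cite{DPD} treated white noise by means of an explicit Gaussian invariant measure. That measure comes from the conservation of enstrophy, which is lost at a no-slip wall. Also on the torus, Hairer and Rosati \cite{HR} proved global existence for perturbations of white noise without using the measure, with bounds that grow in time. Hairer and Zhao \cite{HZ} obtained bounds uniform in time for noise of the same regularity, provided its intensity at high frequencies is small. We know of no earlier global theory for white noise with no-slip conditions, and of no nudging theorem for such noise.

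\subsection{Summary of contributions, challenges and main results}
Suppose that $\sigma=\|A^{-\kappa/2}G\|_{\mathcal L(\cU,H)}$ is finite for some $\kappa\in[0,1/100]$, and that the interpolant is bounded in $L^2$. No smallness of $\sigma$ is required. We prove the following.
\begin{itemize}
\item[(i)] For $0<\mu\le\nu/(c_0h^2)$, the Wick-ordered system \eqref{sys} is globally well posed. The differences between the solutions and the stochastic convolution have all moments in $H$ bounded uniformly in time (Theorem \ref{wp}).
\item[(ii)] If moreover $\mu\ge C\nu\big(1+\nu^{-4}\|f\|_{V^*}^2+(\nu^{-3/2}\sigma)^p\big)$, where $p=13/(1-50\kappa)$, then $U-u\to0$ in $H$. The rate is exponential almost surely and faster than any power in mean square (Theorem \ref{main}).
\item[(iii)] For Hilbert--Schmidt $G$ and the equations without Wick ordering, it suffices to add to this threshold a term that grows like $\log^2\|G\|_{L_{HS}}$ for fixed $\sigma$ and $\nu$ (Corollary \ref{corHS}).
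\item[(iv)] For space-time white noise, with a resolvent regularization, the Wick correction has a finite limit. Thus (i) and (ii) hold without renormalization (Corollary \ref{corwhite}).
\end{itemize}

The main challenge is the energy estimate. The usual method subtracts an Ornstein--Uhlenbeck process and makes it small by adding damping. White noise puts the same energy in every dyadic shell, so no damping makes this process small. As in \cite{HR,HZ}, and in the spirit of \cite{GP}, we remove the frequencies above a power of the size $K$ of the solution and treat them perturbatively. The remaining Gaussian field still has a norm that diverges with $K$. The standard bound for its transport by the flow then exceeds the dissipation.

We therefore put this transport into the Gaussian field. On each short time interval we freeze the low modes $b$ of the velocity and subtract the solution of
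\[
{\rm d}z+[\nu Az+B(b,z)]\dd t=P_\Lambda G\dd W,
\]
where $P_\Lambda$ is the frequency cutoff. Since $B(b,\cdot)$ is skew-symmetric, the trace formula and the Lieb--Thirring inequality bound the variance of $z$ \emph{independently of $b$}. Only transport by the velocity minus $b$ remains in the energy balance, and viscosity absorbs it. The two tools are borrowed from the theory of attractor dimension \cite{CF,T}. The idea of removing the sweeping of small eddies by large ones is familiar in the physics of turbulence \cite{BeL}.

\subsection{Plan of the paper}
Section \ref{sec:set} fixes the setting and Section \ref{sec:known} recalls the trace-class result. The main theorems are in Section \ref{sec:rough}, and the two corollaries in Section \ref{sec:cor}. Appendix \ref{appA} contains the Gaussian estimates and Appendix \ref{appB} the energy estimate.

\section{Mathematical setting}\label{sec:set}
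\subsection{Notations}
Let $D\subset\mathbb R^2$ be a bounded connected open set with smooth boundary. We write $|\cdot|_q$ for the norm of $L^q(D)$. The process $W$ is a cylindrical Wiener process on a separable Hilbert space $\cU$, relative to a filtration $(\cF_t)$ with the usual conditions. Unless stated otherwise, constants $c,C$ depend only on $D$, on the numbers $\kappa$ and $c_1$ introduced below, and on their subscripts. Throughout, $f\in V^*$ and $u_0,U_0\in H$ are deterministic.

\subsection{Functional spaces and operators}
The spaces $H$ and $V$ are the closures in $L^2$ and $H^1$ of the smooth, compactly supported, divergence-free fields. Let $\Pi$ be the orthogonal projection onto $H$. Let $A$ be the Stokes operator, with eigenvalues $\lambda_k$ and orthonormal eigenfunctions $e_k$. We set $H_s=D(A^{s/2})$, with norm $\|\cdot\|_s$, and $\|\cdot\|=\|\cdot\|_0$. Thus $H_1=V$ and $H_{-1}=V^*$. The projection onto the modes with $\lambda_k\le\Lambda^2$ is $P_\Lambda$. We put $\Delta_0=P_1$ and $\Delta_j=P_{2^j}-P_{2^{j-1}}$ for $j\ge1$.

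For $0\le s\le2$ we have $H_s\subset H^s(D)^2$. The Sobolev and Agmon inequalities give
\begin{equation}\label{sob}
|v|_4^2\le C\|v\|_{1/2}^2\le C\|v\|\,\|v\|_1,\qquad |v|_\infty^2\le C\|v\|\,\|v\|_2 .
\end{equation}
Hence evaluation at a point has norm at most $C\Lambda$ on $P_\Lambda H$, so that
\begin{equation}\label{weyl}
\sum_{\lambda_k\le\Lambda^2}|e_k(x)|^2\le C\Lambda^2,\qquad \lambda_k\ge ck .
\end{equation}
We use the Lieb--Thirring inequality in the following form \cite{GMT,T}. If $\gamma\ge0$ is a trace-class operator on $H$, with eigenvalues $\gamma_i$ and orthonormal eigenfunctions $\varphi_i$, then its density $\rho_\gamma=\sum\gamma_i|\varphi_i|^2$ satisfies
\begin{equation}\label{LT}
|\rho_\gamma|_2^2\le C\,\|\gamma\|_{\mathcal L(H)}\tr(A\gamma).
\end{equation}

The bilinear term is defined by $\langle B(a,b),\varphi\rangle=-\int_D(a\cdot\nabla\varphi)\cdot b$. For $a,b\in H_{1/2}$ and $v\in V$,
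\begin{equation}\label{B}
\|B(a,b)\|_{-1}\le|a|_4|b|_4,\qquad\langle B(a,v),v\rangle=0 .
\end{equation}
We write $L_gy=B(g,y)+B(y,g)$, and $\|\cdot\|_*$ for the norm of $\mathcal L(H_{1/2},H_{-4/3})$.

For a compact interval $I$, let $X(I)=C(I;H)\cap L^4(I;H_{1/2})$. If $|I|\le1$ and $y'+Ay=F_1+F_2$ on $I$, then
\begin{equation}\label{lin}
\|y\|_{X(I)}\le C\Big(\|y(\min I)\|+\|F_1\|_{L^2(I;H_{-1})}+|I|^{1/12}\|F_2\|_{L^4(I;H_{-4/3})}\Big).
\end{equation}
For $F_2=0$ this follows from the energy equality, and then $y\in L^2(I;V)$. For the last term, $e^{-tA}$ maps $H_{-4/3}$ into $H$ with norm at most $Ct^{-2/3}$, and into $H_{1/2}$ with norm at most $Ct^{-11/12}$. One concludes by the H\"older and Young inequalities.

\subsection{Assumptions on the stochastic term}
\begin{Assumption}\label{asG}
For some $\kappa\in[0,1/100]$, the operator $G$ is bounded from $\cU$ to $H_{-\kappa}$. Its norm is denoted by $\sigma$.
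\end{Assumption}
Space-time white noise is the case $\cU=H$, $G=\sigma\,{\rm Id}$, $\kappa=0$. We set
\[
p=\frac{13}{1-50\kappa},\qquad
\Gamma=1+\frac{\|f\|_{-1}^2}{\nu^4}+\Big(\frac\sigma{\nu^{3/2}}\Big)^p,\qquad
Z_s(t)=\int_s^te^{-\nu(t-t')A}G\dd W(t').
\]
Let $\Xi$ be a Gaussian variable whose law is the limit of the law of $Z_0(t)$ as $t\to\infty$. Since $GG^*\le\sigma^2A^\kappa$,
\begin{equation}\label{cov}
\operatorname{Cov}Z_s(t)\le\operatorname{Cov}\Xi\le\frac{\sigma^2}{2\nu}A^{\kappa-1}.
\end{equation}

A \emph{regularization} is a family $J_\delta=j_\delta(A)$ such that $0\le j_\delta\le1$, $j_\delta\to1$ pointwise as $\delta\to0$, and $J_\delta G\in L_{HS}(\cU,H)$. Its \emph{Wick correction} is the deterministic, time-independent force
\[
\fc_\delta=\EE\,B(J_\delta\Xi,J_\delta\Xi)\in V^* .
\]
By Lemma \ref{lemZ}, the limits
\begin{equation}\label{limits}
L_{Z_s}=\lim_{\delta\to0}L_{J_\delta Z_s},\qquad
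Q_s=\lim_{\delta\to0}\big[B(J_\delta Z_s,J_\delta Z_s)-\fc_\delta\big]
\end{equation}
exist and do not depend on the regularization.

\subsection{Interpolant operators}
\begin{Assumption}\label{asR}
The linear operator $R_h:H\to L^2(D)^2$ satisfies
\[
|v-R_hv|_2^2\le c_0h^2\|v\|_1^2\quad(v\in V),\qquad |R_hv|_2\le c_1\|v\|\quad(v\in H).
\]
\end{Assumption}
The first condition is the usual one. We add the second because the error is not known to belong to $V$. Volume elements and spectral projections satisfy both, with $c_1=1$. If $\mu c_0h^2\le\nu$, Young's inequality gives
\begin{equation}\label{coer}
2\mu(R_hv,v)\ge\mu\|v\|^2-\nu\|v\|_1^2,\qquad v\in V.
\end{equation}

\section{Data assimilation with trace-class noise}\label{sec:known}
We record the known result for comparison. It is not used in the proofs.
\begin{theorem}[{\cite[Theorems 5.2 and 5.3]{BFLZ}}]
Let $G\in L_{HS}(\cU,H)$, let $R_h$ satisfy the first condition of Assumption \ref{asR}, and assume \eqref{old}. Then the solutions of \eqref{sys} satisfy $\|U(t)-u(t)\|\to0$ exponentially fast, almost surely and in mean square.
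\end{theorem}

\section{Data assimilation with rough noise}\label{sec:rough}
Let $(u_\delta,U_\delta)$ be the usual variational solution of \eqref{sys} with force $f+\fc_\delta$, noise coefficient $J_\delta G$ and initial data $(u_0,U_0)$. Following \cite{DPD}, we subtract the stochastic convolution and pass to the limit in the coefficients. This leads to the system
\begin{equation}\label{rem}
\begin{aligned}
y'+\nu Ay+B(y,y)+L_{Z_s}y+Q_s&=f,\\
Y'+\nu AY+B(Y,Y)+L_{Z_s}Y+Q_s&=f-\mu\Pi R_h(Y-y).
\end{aligned}
\end{equation}
A \emph{solution of the Wick-ordered system} is a pair $u=Z_0+y$, $U=Z_0+Y$, where $y,Y$ are locally in $X$ and solve \eqref{rem} with $s=0$ and initial data $(u_0,U_0)$. The error $U-u=Y-y$ takes values in $H$, even when $u$ and $U$ do not.

\begin{theorem}\label{wp}
Let Assumptions \ref{asG} and \ref{asR} hold, and let $0<\mu\le\nu/(c_0h^2)$. Almost surely, the Wick-ordered system has a unique solution on $[0,\infty)$. It is adapted, and for every $q<\infty$,
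\[
\sup_{t\ge0}\EE\big[\|u(t)-Z_0(t)\|^q+\|U(t)-Z_0(t)\|^q\big]<\infty .
\]
For every regularization and every $T>0$, the pair $(u_\delta-J_\delta Z_0,U_\delta-J_\delta Z_0)$ converges to $(y,Y)$ in probability in $X([0,T])^2$. This remains true if the force in the regularized system is $f_\delta+\fc_\delta$ with $f_\delta\to f$ in $V^*$.
\end{theorem}

The next theorem answers the question of the introduction.

\begin{theorem}\label{main}
Let Assumptions \ref{asG} and \ref{asR} hold. There is $C_*=C_*(D,\kappa,c_1)$ such that, if
\begin{equation}\label{new}
C_*\nu\,\Gamma\le\mu\le\frac\nu{c_0h^2},
\end{equation}
then for all $u_0,U_0\in H$ the solution of the Wick-ordered system satisfies
\[
\limsup_{t\to\infty}\frac1t\log\|U(t)-u(t)\|^2\le-\frac\mu2\qquad\PP\text{-a.s.},
\]
and $t^q\,\EE\|U(t)-u(t)\|^2\to0$ as $t\to\infty$, for every $q>0$.
\end{theorem}

The substitution $u(t)=\nu\tilde u(\nu t)$ replaces $(\nu,f,G,\mu)$ by $(1,\nu^{-2}f,\nu^{-3/2}G,\mu/\nu)$ and preserves $\Gamma$. \emph{We take $\nu=1$ in all proofs and auxiliary statements.}

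\subsection{Global solutions}
We begin with the local theory, which is pathwise. By \eqref{B} and \eqref{lin}, on a short interval $I$ the Duhamel map of either equation in \eqref{rem} is a contraction on a small ball of $L^4(I;H_{1/2})$. Indeed, the quadratic term is a bounded bilinear map on this space, while the linear terms and the contribution of the data tend to zero with $|I|$. The fixed point lies in $X(I)$.

Apply the same estimates to differences, on consecutive intervals where the $L^4H_{1/2}$ norm of the solution is small. This gives uniqueness. It also gives continuous dependence on $(L_{Z_s},Q_s,f)$ on every compact interval of existence. In particular the maximal solution is adapted. If its $L^4H_{1/2}$ norm stays bounded up to a finite time, then by \eqref{lin} it has a limit in $H$ at that time and can be continued.

We will need to change the starting time of the stochastic convolution. For $t>s$, the field $d(t)=Z_0(t)-Z_s(t)=e^{-(t-s)A}Z_0(s)$ is continuous in $H_2$. By \eqref{limits},
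\[
L_{Z_0}=L_{Z_s}+L_d,\qquad Q_0=Q_s+L_{Z_s}d+B(d,d).
\]
Hence $(u-Z_s,U-Z_s)$ solves \eqref{rem} for $t>s$. On $I_n=[n,n+1]$ we use
\[
s_n=\max(n-1,0),\qquad y_n=u-Z_{s_n},\qquad Y_n=U-Z_{s_n}.
\]
The following estimate is the core of the paper. It is proved in Appendix \ref{appB}.

\begin{prop}\label{apriori}
Under the assumptions of Theorem \ref{wp}, there are constants $C_0\ge1$ and $\vartheta\in(0,1)$, and $\cF_{n+1}$-measurable variables $\Theta_n\ge1$, with
\begin{equation}\label{Theta}
\EE[\Theta_n^q\mid\cF_{s_n}]\le C_q\Gamma^{q/2}\quad(1\le q<\infty),\qquad\|e^{-A}Z_{s_n}(n)\|\le\Theta_n,
\end{equation}
such that the following holds almost surely. If $u$ exists up to time $n$ and $K\ge\max(\|y_n(n)\|,\Theta_n)$ is an integer, then $u$ exists on $I_n$, and
\begin{itemize}
\item[(i)] $\sup_{I_n}\|y_n\|\le2K$, \ $\|y_n(n+1)\|\le\vartheta K$, \ and \ $\|y_n\|_{L^4(I_n;L^4)}\le CK$;
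\item[(ii)] there is $v$ with $\int_{I_n}\|v\|_1^2\dd t\le CK^2$ and $\int_{I_n}|y_n-v|_4^4\dd t\le CK^{16/25}$;
\item[(iii)] for $\Lambda=K^8$, we have $|P_\Lambda Z_{s_n}|_4\le K^{4/25}$ and $\|L_{(1-P_\Lambda)Z_{s_n}}\|_*\le K^{-5/2}$ on $I_n$.
\end{itemize}
The same holds for $U,Y_n$ in place of $u,y_n$, provided also that $K\ge C_0(1+\mu)(1+\sup_{I_n}\|y_n\|)$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{wp}]
We apply Proposition \ref{apriori} inductively, first to $u$ and then to $U$, with the levels
\[
K_n=\big\lceil\max(\|y_n(n)\|,\Theta_n)\big\rceil,\qquad
\bar K_n=\big\lceil\max\big(\|Y_n(n)\|,\,C_0(1+\mu)(1+2K_n)\big)\big\rceil .
\]
Both solutions are therefore global. At time $n+1$ we have
\[
y_{n+1}-y_n=Y_{n+1}-Y_n=e^{-A}Z_{s_n}(n).
\]
Together with (i), this gives
\begin{equation}\label{rec}
K_{n+1}\le\vartheta K_n+\Theta_n+2\Theta_{n+1},\qquad
\bar K_{n+1}\le\vartheta\bar K_n+C(1+\mu)(K_n+K_{n+1}).
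\end{equation}
By \eqref{Theta}, all moments of $K_n$ and $\bar K_n$ are bounded uniformly in $n$. By \eqref{cov}, so are the moments of $\|Z_0(t)-Z_{s_n}(t)\|$ for $t\in I_n$. The moment bound follows from (i).

Finally, $(u_\delta-J_\delta Z_0,U_\delta-J_\delta Z_0)$ belongs to $X([0,T])^2$ and solves \eqref{rem} with the approximating coefficients in \eqref{limits}. Its convergence follows from Lemma \ref{lemZ} and continuous dependence.
\end{proof}

\subsection{Convergence of the algorithm}
We cannot test the equation for $r=U-u$ with $r$ itself, because $L_{Z_s}r$ is too singular. We split off the singular part on short intervals.

\begin{lemma}\label{lemerr}
If $\mu\le1/(c_0h^2)$ exceeds a sufficiently large constant, then for $t\in I_n$,
\[
\|r(t)\|\le\|r(n)\|\exp\Big(-\frac\mu2(t-n)+C\Big[\frac\mu{\log\mu}+K_n^2+\bar K_n^{16/25}\Big]\Big).
\]
\end{lemma}
\begin{proof}
Write $Z=Z_{s_n}$, $\bar K=\bar K_n$ and $\Lambda=\bar K^8$. Note that $\bar K\ge\max(\mu,K_n)$. Set $\xi=y_n+P_\Lambda Z$ and $\tilde\xi=Y_n+P_\Lambda Z$. Subtracting the equations in \eqref{rem}, we find
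\[
r'+Ar+\mu\Pi R_hr+B(\tilde\xi,r)+B(r,\xi)+L_{(1-P_\Lambda)Z}\,r=0 .
\]
By Proposition \ref{apriori}, the norms of $\xi$ and $\tilde\xi$ in $L^4(I_n;L^4)$ are at most $C\bar K$. Take $v$ from part (ii), applied to $y_n$ at level $K_n$. Then
\begin{equation}\label{g}
g:=\|v\|_1^2+|\xi-v|_4^4\qquad\text{satisfies}\qquad\int_{I_n}g\dd t\le C\big(K_n^2+\bar K^{16/25}\big).
\end{equation}

Let $I=[a,a']\subset I_n$ satisfy $|I|\le\mu^{-1}\log\mu$ and $\int_Ig\le1$. On $I$ write $r=r_1+r_2$, where
\[
r_2'+Ar_2=-L_{(1-P_\Lambda)Z}\,r,\qquad r_2(a)=0 .
\]
Then
\[
r_1'+Ar_1+\mu\Pi R_hr_1+B(\tilde\xi,r_1)+B(r_1,\xi)=-F,\qquad F=\mu\Pi R_hr_2+B(\tilde\xi,r_2)+B(r_2,\xi).
\]
By \eqref{lin} and part (iii) at level $\bar K$,
\begin{equation}\label{r2}
\|r_2\|_{X(I)}\le C\bar K^{-5/2}\|r\|_{X(I)},\qquad\|F\|_{L^2(I;H_{-1})}\le C\bar K^{-3/2}\|r\|_{X(I)} .
\end{equation}
In particular $r_1'+Ar_1\in L^2(I;H_{-1})$, so $r_1$ satisfies the energy equality. By \eqref{sob},
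\[
|\langle B(r_1,\xi),r_1\rangle|\le|r_1|_4^2\|v\|_1+|r_1|_4\|r_1\|_1|\xi-v|_4\le\tfrac18\|r_1\|_1^2+Cg\|r_1\|^2 .
\]
Using \eqref{B} and \eqref{coer}, we obtain
\[
\frac{\rm d}{{\rm d}t}\|r_1\|^2+\frac12\|r_1\|_1^2+\mu\|r_1\|^2\le Cg\|r_1\|^2+C\|F\|_{-1}^2 .
\]
Gronwall's lemma and \eqref{r2} give $\|r\|_{X(I)}\le C\|r(a)\|+C\bar K^{-3/2}\|r\|_{X(I)}$. Since $\bar K\ge\mu$ is large, $\|r\|_{X(I)}\le C\|r(a)\|$. We insert this in \eqref{r2} and apply Gronwall's lemma again, now keeping the damping:
\[
\|r(t)\|\le C\big(e^{-\mu(t-a)/2}+\mu^{-3/2}\big)\|r(a)\|\le2Ce^{-\mu(t-a)/2}\|r(a)\|,\qquad t\in I .
\]
The interval $I_n$ can be divided into at most $1+\mu/\log\mu+\int_{I_n}g$ such intervals. Multiplying the estimates and using \eqref{g} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The variables $\Theta_k^2-\EE[\Theta_k^2\mid\cF_{s_k}]$ form a martingale difference sequence along even $k$, and another along odd $k$. By \eqref{Theta} and Burkholder's inequality, there is $C$ such that the events
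\[
E_n=\Big\{\sum_{k=0}^n\Theta_k^2\le C\Gamma n\Big\},\qquad n\ge1,
\]
satisfy $\PP(E_n^c)\le C_qn^{-q}$ for every $q$.

Let $n$ exceed a deterministic number depending on $u_0$ and $U_0$. On $E_n$, the recursions \eqref{rec} give
\[
\sum_{k=0}^nK_k^2\le C\Gamma n,\qquad\sum_{k=0}^n\bar K_k^2\le C\mu^2\Gamma n .
\]
Since $\Gamma\le\mu$, H\"older's inequality yields $\sum_{k\le n}\bar K_k^{16/25}\le C\mu^{24/25}n$. By Lemma \ref{lemerr}, on $E_n$ and for $t\in I_n$,
\[
\|r(t)\|\le\|r(0)\|\exp\Big(-\frac{\mu t}2+Cn\Big[\frac\mu{\log\mu}+\Gamma+\mu^{24/25}\Big]\Big)\le\|r(0)\|e^{-\mu t/4},
\]
provided $C_*$ in \eqref{new} is large enough. The Borel--Cantelli lemma gives the pathwise assertion. Moreover,
\[
\EE\|r(t)\|^2\le\|r(0)\|^2e^{-\mu t/2}+\PP(E_n^c)^{1/2}\big(\EE\|r(t)\|^4\big)^{1/2},
\]
and the fourth moment is bounded by Theorem \ref{wp}.
\end{proof}

\begin{remark}
We do not claim that the exponent $p$ or the range of $\kappa$ is optimal. We also do not know whether the mean-square rate under \eqref{new} is exponential. The proofs of Theorems \ref{wp} and \ref{main} apply without change to mean-zero fields on the torus.
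\end{remark}

\section{Data assimilation without renormalization}\label{sec:cor}
\subsection{The trace-class case}
\begin{coro}\label{corHS}
Let $0\ne G\in L_{HS}(\cU,H)$, let $R_h$ satisfy Assumption \ref{asR}, and put $\sigma=\|G\|_{\mathcal L(\cU,H)}$ and $\bar\sigma=\nu^{-3/2}\sigma$. The variational solutions of \eqref{sys} satisfy the conclusions of Theorem \ref{main} whenever
\[
C\nu\Big[1+\frac{\|f\|_{-1}^2}{\nu^4}+\bar\sigma^{13}+\bar\sigma^4\log^2\Big(2+\frac{\|G\|_{L_{HS}}}\sigma\Big)\Big]\le\mu\le\frac\nu{c_0h^2}.
\]
\end{coro}
For $n$ modes forced with equal amplitude, this threshold grows like $\log^2n$, whereas the one in \eqref{old} grows like $n$.
\begin{proof}
Take $\kappa=0$ and $J_\delta={\rm Id}$. Then \eqref{sys} is the Wick-ordered system with force $f-\fc$, where $\fc=\EE B(\Xi,\Xi)$. By \eqref{weyl} and \eqref{cov}, $\EE|P_\Lambda\Xi(x)|^2\le C\sigma^2\log\Lambda$ for $\Lambda\ge2$. Also $\EE\|\Xi\|_1^2=\frac12\|G\|_{L_{HS}}^2$. Therefore
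\[
\|\fc\|_{-1}\le2\EE|P_\Lambda\Xi|_4^2+C\,\EE\|(1-P_\Lambda)\Xi\|_{1/2}^2\le C\sigma^2\log\Lambda+C\Lambda^{-1}\|G\|_{L_{HS}}^2 .
\]
Choose $\Lambda=(2+\|G\|_{L_{HS}}/\sigma)^2$ and apply Theorem \ref{main}.
\end{proof}

\subsection{The white noise case}
\begin{coro}\label{corwhite}
Let $G=\sigma\,{\rm Id}$ on $H$ and $J_\delta^2=2(1+\delta A)^{-1}(2+\delta A)^{-1}$. Then $\fc_\delta$ converges in $V^*$ to a limit $\fc$, with $\|\fc\|_{-1}\le C\sigma^2/\nu$.

Consequently, under Assumption \ref{asR} and for $0<\mu\le\nu/(c_0h^2)$, the solutions of \eqref{sys} with force $f$ and noise $\sigma J_\delta\dd W$ converge, in the sense of Theorem \ref{wp}, to a global solution. This solution satisfies the conclusions of Theorem \ref{main} under \eqref{new}, with $p=13$ and a larger $C_*$.
\end{coro}
\begin{proof}
The second part follows from the first by taking $f_\delta=f-\fc_\delta$ in Theorem \ref{wp}. For the first part, set
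\[
T_a(x)=\sum_k\Big(\frac1{\lambda_k}-\frac1{\lambda_k+a}\Big)e_k(x)\otimes e_k(x),\qquad a\ge1 .
\]
The series converges uniformly by \eqref{weyl}. Partial fractions give
\[
\langle\fc_\delta,\varphi\rangle=-\frac{\sigma^2}2\int_D(2T_{1/\delta}-T_{2/\delta}):\nabla\varphi,\qquad\varphi\in V.
\]
Since $\operatorname{div}\varphi=0$, it suffices to show that $T_a$ converges in $L^2(D)$ modulo multiples of the identity matrix, as $a\to\infty$.

Equip the divergence-free fields in $H^1(\mathbb R^2)^2$ with the squared norm $\int(|\nabla w|^2+a|w|^2)$. Extension by zero makes $V$ a closed subspace, with orthonormal basis $(\lambda_k+a)^{-1/2}e_k$. Let $(w_i)$ be an orthonormal basis of its orthogonal complement. Every $w$ in this complement solves $(a-\Delta)w=\nabla\pi$ in $D$ with $\pi$ harmonic. Hence $\Delta(a-\Delta)w=0$ in $D$. By interior regularity, $N_a(x,x')=\sum_iw_i(x)\otimes w_i(x')$ is continuous on $D\times D$.

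By Parseval's identity, the distribution
\[
N_a(x,x')+\sum_k(\lambda_k+a)^{-1}e_k(x)\otimes e_k(x')
\]
is the kernel of the whole-plane Stokes resolvent. Its symbol is $(a+|\omega|^2)^{-1}({\rm Id}-\omega\otimes\omega/|\omega|^2)$. The difference of two such symbols is integrable, and its integral is a multiple of ${\rm Id}$. Therefore
\[
T_a(x)-T_1(x)=\alpha_a{\rm Id}+N_a(x,x)-N_1(x,x),\qquad\alpha_a\in\mathbb R .
\]

It remains to estimate $N_a(x,x)$. Let $w$ be a unit vector in the complement, and let $m(\rho)$ be its mean on the circle of radius $\rho$ about $x$. For $\rho<\operatorname{dist}(x,\partial D)$, the equation for $w$ gives
\[
m(\rho)-w(x)=\beta\,\big(\mathrm I_0(\sqrt a\rho)-1\big),
\]
where $\beta\in\mathbb R^2$ and $\mathrm I_0$ is the modified Bessel function. Its power series shows that $\mathrm I_0(2t)-1\ge4(\mathrm I_0(t)-1)$. Taking $\rho=\operatorname{dist}(x,\partial D)/3$, we deduce that $|w(x)|\le2(|m(\rho)|+|m(2\rho)|)$.

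The Fourier transform of arc length on the unit circle is $O((1+|\omega|)^{-1/2})$. The Cauchy--Schwarz inequality therefore bounds $|m(\rho)|^2$ and $|m(2\rho)|^2$, and we obtain
\[
|N_a(x,x)|\le C\sup_w|w(x)|^2\le C\int_{\mathbb R^2}\frac{{\rm d}\omega}{(1+|\omega|)(a\rho^2+|\omega|^2)} .
\]
The right-hand side tends to zero as $a\to\infty$. It is bounded by $C\log(2+1/\rho)$, which belongs to $L^2(D)$. Dominated convergence completes the proof.
\end{proof}

\appendix
\section{Estimates for the Gaussian terms}\label{appA}
We use the following standard fact. Let $\mathsf X$ be a centered Gaussian process on an interval of length at most one, with values in a separable Banach space. Suppose that $\EE\|\mathsf X(t)\|^2\le\alpha^2$ and $\EE\|\mathsf X(t)-\mathsf X(t')\|^2\le\alpha^2\beta|t-t'|$, with $\beta\ge1$. Then, for all $\eta>0$ and $q<\infty$,
\begin{equation}\label{kolm}
\big\|\sup_t\|\mathsf X(t)\|\big\|_{L^q(\Omega)}\le C_{q,\eta}\,\alpha\beta^\eta .
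\end{equation}
Indeed, for small $\eta$ the increments have second moment at most $4\alpha^2(\beta|t-t'|)^{2\eta}$. One then uses the equivalence of Gaussian moments and Kolmogorov's criterion.

\subsection{The stochastic convolution}
\begin{lemma}\label{lemZ}
Let $I\subset[s,\infty)$ be an interval of length one. The limits \eqref{limits} exist in every $L^q(\Omega)$, with values in $C(I;\mathcal L(H_{1/2},H_{-4/3}))$ and $L^4(I;H_{-4/3})$ respectively. They do not depend on the regularization. For $\Lambda\ge2$ we have
\[
Q_s=B(P_\Lambda Z_s,P_\Lambda Z_s)+m^\Lambda+Q^\Lambda,
\]
where $m^\Lambda$ is deterministic, and the variable
\[
\cM_1=\sup_I|P_\Lambda Z_s|_4+\Lambda^{1/3}\sup_I\|L_{(1-P_\Lambda)Z_s}\|_*+\|m^\Lambda\|_{L^2(I;H_{-1})}^{1/2}+\Lambda^{1/6}\|Q^\Lambda\|_{L^4(I;H_{-4/3})}^{1/2}
\]
satisfies $\|\cM_1\|_{L^q(\Omega)}\le C_{q,\eta}\,\sigma\Lambda^{\kappa+\eta}$ for all $\eta>0$ and $q<\infty$.
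\end{lemma}
\begin{proof}
Let $Z^j$ denote $\Delta_jZ_s$, possibly multiplied by a function of $A$ bounded by one. By \eqref{cov}, its covariance has operator norm at most $C\sigma^24^{(\kappa-1)j}$. All bounds below are uniform in the multiplier. The convergence statements then follow by dominated convergence, since each block is finite-dimensional. We may assume that $\eta$ is small.

\emph{The linear terms.} Let $g\in\Delta_jH$, and write $g=\nabla^\perp\psi$ with $\int_D\psi=0$. We have
\[
\langle L_gy,\varphi\rangle=-\int_D(g\otimes y+y\otimes g):\nabla\varphi .
\]
Since $H_{1/4}\subset L^{8/3}$, this is bounded by $C|g|_8\|y\|_{1/4}\|\varphi\|_1$. For $y\in V$ we can move the derivative off $\psi$ without boundary terms, which gives the bound $C|\psi|_8\|y\|_1\|\varphi\|_2$. Interpolation with weights $2/3$ and $1/3$ yields
\[
\|L_g\|_*\le C|g|_8^{2/3}|\psi|_8^{1/3}.
\]
By \eqref{sob}, $|g(x)|\le C2^j\|g\|$. By the Morrey and Sobolev inequalities, $|\psi(x)|\le C_\eta2^{\eta j}\|g\|$. For $g=Z^j(t)$, the pointwise standard deviations of $g$ and $\psi$ are therefore at most $C\sigma2^{\kappa j}$ and $C_\eta\sigma2^{(\kappa+\eta-1)j}$. Hence, in every $L^q(\Omega)$,
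\[
|Z^j(t)|_8=O(\sigma2^{\kappa j}),\qquad\|L_{Z^j(t)}\|_*=O(\sigma2^{(\kappa+\eta-1/3)j}).
\]
In both norms, the time increments of $Z^j$ have second moment at most $C\sigma^22^{Cj}|t-t'|$. By \eqref{kolm}, the supremum over $I$ costs an arbitrarily small power of $2^j$. Summing over $j$ bounds the first two terms of $\cM_1$.

\emph{The centered quadratic term.} Let $a,b,c$ range over the eigenfunction indices in the blocks $i,j,l$, and put $\ell=\max(i,j,l)$. We claim that
\begin{equation}\label{triple}
\sum_{a,b,c}|\langle B(e_a,e_b),e_c\rangle|^2\le C\,4^{l}\,4^{i+j+l-\ell}.
\end{equation}
If $\ell=l$, Bessel's inequality for the orthonormal family $\lambda_c^{-1/2}\nabla e_c$ bounds the sum by
\[
4^l\sum_{a,b}\int_D|e_a|^2|e_b|^2\le C4^{l+i+j},
\]
where we used \eqref{weyl}. If $\ell=i$, Bessel's inequality in $a$ bounds it by $\sum_{b,c}\int_D|e_b|^2|\nabla e_c|^2\le C4^{j+2l}$. The case $\ell=j$ is the same.

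Let $\mathsf X,\mathsf X'$ be centered and jointly Gaussian, and let $\mathsf M$ be a matrix. Writing both vectors as linear images of one standard Gaussian vector, we see that
\[
\operatorname{Var}(\mathsf X\cdot\mathsf M\mathsf X')\le2\|\operatorname{Cov}\mathsf X\|\,\|\operatorname{Cov}\mathsf X'\|\,\|\mathsf M\|_{L_{HS}}^2 .
\]
With \eqref{triple}, this gives at each time
\[
\EE\big\|\Delta_l\big(B(Z^i,Z^j)-\EE B(Z^i,Z^j)\big)\big\|_{-4/3}^2\le C\sigma^44^{\kappa(i+j)+2l/3-\ell}\le C\sigma^44^{(2\kappa-1/3)\ell}.
\]
All moments are equivalent on the second Wiener chaos. The series over $(i,j,l)$ therefore converges absolutely in $L^q(\Omega;L^4(I;H_{-4/3}))$. Let $Q^\Lambda$ be the sum of the centered versions of $B((1-P_\Lambda)Z_s,Z_s)$ and $B(P_\Lambda Z_s,(1-P_\Lambda)Z_s)$, defined by this series. Only blocks with $2^\ell>\Lambda$ occur, so its norm is at most $C_{q,\eta}\sigma^2\Lambda^{2\kappa+\eta-1/3}$.

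\emph{The mean.} If $\Xi$ is independent of $W$, then $Z_s(t)+e^{-(t-s)A}\Xi$ has the law of $\Xi$. Hence
\[
\EE B(J_\delta Z_s(t),J_\delta Z_s(t))-\fc_\delta=-\EE B\big(J_\delta e^{-(t-s)A}\Xi,\,J_\delta e^{-(t-s)A}\Xi\big).
\]
By \eqref{weyl}, \eqref{B} and \eqref{cov}, the $H_{-1}$ norm of the right-hand side is at most
\[
C\sigma^2\sup_x\sum_k\lambda_k^{\kappa-1}e^{-2(t-s)\lambda_k}|e_k(x)|^2\le C\sigma^2(t-s)^{-1/8}.
\]
It therefore converges in $L^4(I;H_{-1})$, to a limit $m$. Set $m^\Lambda=m-\EE B(P_\Lambda Z_s,P_\Lambda Z_s)$. The bound for $m^\Lambda$ follows from the first step.
\end{proof}

\subsection{The transported stochastic convolution}
\begin{lemma}\label{lemz}
Let $\Lambda\ge2$ and $\Lambda^{-1}\le\tau\le1/2$. Let $b\in P_\Lambda H$ be deterministic, with $\|b\|\le\Lambda$. Let
\[
{\rm d}z+[Az+B(b,z)]\dd t=\mathbf 1_{[0,\tau]}P_\Lambda G\dd W,\qquad z(0)=0 .
\]
Then, for all $\eta>0$ and $q<\infty$,
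\[
\Big\|\sup_{[0,2\tau]}\big(|z|_4+\tau^{-1/2}\|z\|_{-1}\big)\Big\|_{L^q(\Omega)}\le C_{q,\eta}\,\sigma\Lambda^{\kappa+\eta}.
\]
\end{lemma}
\begin{proof}
Let $S(t)$ be the semigroup generated by $-A-B(b,\cdot)$. By \eqref{B},
\begin{equation}\label{Sen}
\frac{\rm d}{{\rm d}t}\|S(t)g\|^2=-2\|S(t)g\|_1^2 .
\end{equation}
We use the trace formula \cite{CF,T}. The logarithmic derivative of a $k$-dimensional volume transported by $S(t)$ is $-\sum_{i\le k}\langle A\varphi_i+B(b,\varphi_i),\varphi_i\rangle$, where $(\varphi_i)$ is an orthonormal basis of the transported subspace. The drift does not contribute, so this is at most $-\sum_{i\le k}\lambda_i\le-ck^2$. The $k$th singular value of $S(t)$ is therefore at most $e^{-ckt}$, and
\begin{equation}\label{HS}
\|S(t)P_\Lambda\|_{L_{HS}}^2\le C\min(\Lambda^2,t^{-1}).
\end{equation}

For an interval $I$, set $\gamma_I=\int_IS(t)P_\Lambda S(t)^*\dd t$. Then $\|\gamma_I\|_{\mathcal L(H)}\le|I|$. By \eqref{Sen} and \eqref{HS},
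\[
\tr(A\gamma_I)\le C\min(\Lambda^2,1/\min I).
\]
Divide $[0,2\tau]$ at the points $2^j\Lambda^{-2}$, $j\ge0$. This produces at most $C\log\Lambda$ intervals, and \eqref{LT} gives $|\rho_{\gamma_I}|_2\le C$ for each of them. Thus $\gamma=\gamma_{[0,2\tau]}$ satisfies $\tr\gamma+|\rho_\gamma|_2\le C\log\Lambda$.

For $t\le2\tau$, the covariance of $z(t)$ is at most $\sigma^2\Lambda^{2\kappa}\gamma$. Consequently,
\begin{align*}
\big(\EE|z(t)|_4^4\big)^{1/2}&\le C\sigma^2\Lambda^{2\kappa}|\rho_\gamma|_2\le C\sigma^2\Lambda^{2\kappa}\log\Lambda,\\
\EE\|z(t)\|_{-1}^2&\le\sigma^2\Lambda^{2\kappa}\Big(2\tau\sum_{\lambda_k\le1/\tau}\lambda_k^{-1}+\tau\tr\gamma\Big)\le C\sigma^2\Lambda^{2\kappa}\,\tau\log\Lambda .
\end{align*}
So far the size of $b$ has not been used.

To take the supremum in time, a crude bound suffices. Since $|b|_\infty\le C\Lambda^2$, for $g\in P_\Lambda H$ we have
\[
\|\partial_tS(t)g\|\le\|Ag+B(b,g)\|\le C\Lambda^3\|g\| .
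\]
By \eqref{Sen}, also $\|S(t)g\|_1^2\le C\Lambda^3\|g\|^2$. Interpolation and the It\^o isometry give $\EE\|z(t)-z(t')\|_{1/2}^2\le C\sigma^2\Lambda^7|t-t'|$. We conclude by \eqref{kolm}.
\end{proof}

\section{A priori estimates: proof of Proposition \ref{apriori}}\label{appB}
Fix $n$, and write $I=I_n$ and $Z=Z_{s_n}$. We treat a maximal solution $Y$ of the second equation in \eqref{rem}. The first equation is the case $\mu=0$, in which all terms containing $y$ are absent. Let $\varepsilon\in(0,1)$ be a small constant, to be fixed in Step 4. The constants $C$ in Steps 2--4 do not depend on $\varepsilon$. The constant $C_0$ is chosen large after $\varepsilon$.

For an integer $K\ge C_0$, set
\[
\Lambda=K^8,\qquad M=K^{4/25},\qquad N=\frac{M^2}\varepsilon,\qquad\tau=\frac{\varepsilon^2}{M^4K}.
\]
For large $C_0$ we have $N\le\Lambda$ and $2K^{-2}\le\tau\le1/2$, and
\begin{equation}\label{par}
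\frac{M^2}N=\varepsilon,\qquad M^2N^3\tau^2=\frac\varepsilon{K^2},\qquad\frac{M^2}\tau=\frac{K^{49/25}}{\varepsilon^2}\le\varepsilon K^2,\qquad M^4+KM^2\le\varepsilon K^2 .
\end{equation}

\emph{Step 1: the decomposition.} With the notation of Lemma \ref{lemZ}, let $\xi=Y+P_\Lambda Z$, and let $w$ solve
\begin{equation}\label{w}
w'+Aw=-L_{(1-P_\Lambda)Z}Y-Q^\Lambda,\qquad w(n)=0 .
\end{equation}
Then
\begin{equation}\label{Yw}
(Y-w)'+A(Y-w)+B(\xi,\xi)=f-m^\Lambda-\mu\Pi R_h(Y-y).
\end{equation}

Put $t_k=n+k\tau$ for $k\ge0$. Let $\chi_k$ equal one up to $t_{k+1}$, decrease linearly to zero on $[t_{k+1},t_{k+2}]$, and vanish afterwards. Let $z_k$ vanish up to time $t_k$ and then solve
\[
{\rm d}z_k+[Az_k+B(b_k,z_k)]\dd t=\mathbf 1_{[t_k,t_{k+1}]}P_\Lambda G\dd W .
\]
We define
\[
v=\xi-w-\sum_k\chi_kz_k,\qquad b_k=P_Nv(t_k).
\]
If $Y$ does not exist at time $t_k$, or if $\|v(t_k)\|>2K$, we take $b_k=0$ instead. This is a recursive definition, because $v(t_k)$ involves only the $z_j$ with $j<k$. Each $b_k$ is $\cF_{t_k}$-measurable. At any time, at most two terms of the sum are nonzero.

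The stochastic differentials cancel in $v$. From \eqref{Yw} we obtain
\begin{equation}\label{v}
v'+Av+B(\xi,v)+\mu\Pi R_h(Y-y)=F,
\end{equation}
where
\[
F=f-m^\Lambda-B(\xi,w)-\sum_k\chi_kB(\xi-b_k,z_k)-\sum_k\chi_k'z_k .
\]
On compact intervals of existence, $v'+Av\in L^2H_{-1}$. Hence $v\in L^2V$, and $v$ satisfies the energy equality.

\emph{Step 2: the choice of $\Theta_n$.} Let $\cM(K)$ be the maximum of $\cM_1$ and of the variables
\[
\sup_{[t_k,t_{k+2}]\cap I}\big(|z_k|_4+\tau^{-1/2}\|z_k\|_{-1}\big),\qquad t_k\in I .
\]
There are at most $K^2$ of the latter. We apply Lemma \ref{lemz} to each of them, conditionally on $\cF_{t_k}$. The variable $\cM_1$ is independent of $\cF_{s_n}$. Taking the maximum costs a factor $K^{2/q}$ in $L^q$, which is harmless because $q$ can be taken arbitrarily large. Thus
\[
\EE[\cM(K)^q\mid\cF_{s_n}]\le C_{q,\eta}\big(\sigma K^{8(\kappa+\eta)}\big)^q\qquad\text{for all }q\text{ and }\eta .
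\]
Let $\eta_0=1/3000$. Summing over $K$, with $\eta<\eta_0$ and $q$ large, we see that
\[
\mathcal N=\sup_{K\ge C_0}K^{-8(\kappa+\eta_0)}\cM(K)\qquad\text{satisfies}\qquad\EE[\mathcal N^q\mid\cF_{s_n}]\le C_q\sigma^q .
\]
Set
\[
\Theta_n=C_0(1+\|f\|_{-1})+\mathcal N^{p/2}+\|e^{-A}Z(n)\| .
\]
This variable is $\cF_{n+1}$-measurable and satisfies \eqref{Theta}. The construction is carried out first for $u$ and then for $U$, and we keep the larger of the two variables.

Since $2/p+8\kappa+8\eta_0=(2+4\kappa)/13+8\eta_0\le4/25$, we have $\cM(K)\le M$ for every integer $K\ge\Theta_n$. Fix $K$ as in the proposition. On $I$ we then have
\begin{equation}\label{good}
\begin{gathered}
|P_\Lambda Z|_4\le M,\qquad\|m^\Lambda\|_{L^2H_{-1}}\le M^2,\qquad\|L_{(1-P_\Lambda)Z}\|_*\le K^{-5/2},\qquad\|Q^\Lambda\|_{L^4H_{-4/3}}\le K^{-2},\\
|z_k|_4\le M\quad\text{and}\quad\|z_k\|_{-1}\le M\tau^{1/2}\quad\text{on }[t_k,t_{k+2}].
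\end{gathered}
\end{equation}
This proves (iii). The rest of the argument is deterministic.

\emph{Step 3: the estimate of $F$.} Initially $w(n)=0$ and $\|v(n)\|\le K+CM<2K$. Consider a time $t\in I$ up to which $Y$ exists and
\begin{equation}\label{boot}
\sup_{[n,t]}\|v\|\le2K,\qquad\|w\|_{X([n,t])}\le\varepsilon .
\end{equation}
All time integrals without limits are over $[n,t]$. Put $\mathcal D=\int\|v\|_1^2$ and $\Phi=\int\|F\|_{-1}^2$. By \eqref{sob}, \eqref{good} and \eqref{boot},
\begin{equation}\label{L4}
\|Y-v\|\le CM,\qquad\int|Y-v|_4^4\le CM^4,\qquad\int\big(|v|_4^4+|\xi|_4^4\big)\le CK^2(\mathcal D+K^2).
\end{equation}
The hypothesis $K\ge C_0(1+\mu)(1+\sup_I\|y\|)$ and \eqref{par} give
\begin{equation}\label{nud}
\mu\|Y-y\|\le CK^2,\qquad\mu\|Y-v-y\|^2\le C\varepsilon K^2 .
\end{equation}
Equation \eqref{v} now yields
\begin{equation}\label{vt}
\int\|v'\|_{-1}^2\le CK^2(\mathcal D+K^2)+C\Phi .
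\end{equation}

For $t'\in[t_k,t_{k+2}]\cap[n,t]$, we split $v(t')-b_k$ into $(1-P_N)v(t')$ and $P_N(v(t')-v(t_k))$. By \eqref{sob},
\[
|\xi(t')-b_k|_4\le CN^{-1/2}\|v(t')\|_1+CN^{3/2}\int_{t_k}^{t'}\|v'\|_{-1}+2M+|w(t')|_4 .
\]
We multiply by $|z_k|_4\le M$, square and integrate. The Cauchy--Schwarz inequality on each interval $[t_k,t_{k+2}]$ gives
\[
\int\Big\|\sum_k\chi_kB(\xi-b_k,z_k)\Big\|_{-1}^2\le C\Big(\frac{M^2}N\,\mathcal D+M^2N^3\tau^2\int\|v'\|_{-1}^2+M^4\Big).
\]
The other terms of $F$ satisfy
\[
\int\|B(\xi,w)\|_{-1}^2\le C\varepsilon^2(\mathcal D+K^2),\qquad
\int\Big\|\sum_k\chi_k'z_k\Big\|_{-1}^2\le\frac{M^2}\tau,\qquad
\int\|f-m^\Lambda\|_{-1}^2\le C\varepsilon K^2 .
\]
By \eqref{par} and \eqref{vt}, we obtain $\Phi\le C\varepsilon(\mathcal D+K^2)+C\varepsilon K^{-2}\Phi$. For small $\varepsilon$, therefore,
\begin{equation}\label{Phi}
\Phi\le C\varepsilon(\mathcal D+K^2).
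\end{equation}

\emph{Step 4: the energy estimate.} We test \eqref{v} with $v$ and write $Y-y=v+(Y-v-y)$. By \eqref{B}, \eqref{coer} and Young's inequality,
\[
\frac{\rm d}{{\rm d}t}\|v\|^2+\frac12\|v\|_1^2\le2\|F\|_{-1}^2+c_1^2\mu\|Y-v-y\|^2 .
\]
Integrating and using \eqref{nud} and \eqref{Phi}, we get $\mathcal D\le CK^2$ for small $\varepsilon$. The integral of the right-hand side is then at most $C\varepsilon K^2$. The Poincar\'e inequality gives
\begin{equation}\label{decay}
\|v(t)\|^2\le e^{-\lambda_1(t-n)/2}(K+CM)^2+C\varepsilon K^2 .
\end{equation}
Fix $\vartheta\in(e^{-\lambda_1/4},1)$. We choose $\varepsilon$ small and then $C_0$ large, so that \eqref{decay} and \eqref{L4} imply
\[
\|v(t)\|\le\tfrac32K,\qquad\|Y(t)\|\le2K,\qquad\text{and}\qquad\|Y(t)\|\le\vartheta K\ \text{ if }t=n+1 .
\]

\emph{Step 5: conclusion.} By \eqref{L4}, $\|B(\xi,\xi)\|_{L^2H_{-1}}\le CK^2$. Applying \eqref{lin} to \eqref{Yw}, and using \eqref{boot} and \eqref{nud}, we find $\|Y\|_{X([n,t])}\le CK^2$. Applying \eqref{lin} to \eqref{w}, and using \eqref{good}, we then find
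\[
\|w\|_{X([n,t])}\le C\big(K^{-5/2}K^2+K^{-2}\big)\le\varepsilon/2
\]
for large $C_0$. Both inequalities in \eqref{boot} have been strictly improved. By continuity, they hold as long as $Y$ exists in $I$. The bound on $\|Y\|_X$ and the continuation criterion show that $Y$ exists on all of $I$. Statements (i) and (ii) follow from Step 4 and \eqref{L4}. \qed

\end{document}
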